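# Convex Decentralized Synthesis under Structured Gain and Phase Margins for Stable MIMO LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured phase index of Woolcock and Schmid can be combined with the structured singular value $\mu$, frequency by frequency, to analyse a given feedback loop. They left the corresponding synthesis problem open.

We solve this problem for stable plants and stable diagonal controllers. Each loop must tolerate perturbations that are bounded only in phase on a prescribed band, and only in gain elsewhere. The system must also remain stable when any set of loops is switched off. We prove that minimum phase controllers suffice, that the feasible ones form a convex set in the logarithm of the controller, and that the worst-case closed-loop $\mu$ is log-convex on this set. The plant need not be sparse, positive or diagonally dominant. If the phase bands start at positive frequencies and none starts where another ends, we obtain a necessary and sufficient condition for a performance level to be achievable. It consists of frequency-wise tests and a Bode integral inequality with one weight per loop. We also treat the associated multiplier bounds, and solve a class of two-loop problems in closed form.

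## I. Introduction

We consider a stable multiple-input multiple-output (MIMO) linear time-invariant (LTI) plant with $n$ control loops, each closed by its own scalar controller. The task is to choose $K=\operatorname{diag}(k_1,\dots,k_n)$ so that the loops have prescribed margins against simultaneous perturbations and the closed loop performs as well as possible.

For $n=1$ this is the problem studied by Bode [2]. The loop gain must be large at low frequencies and small at high frequencies, and in between its phase must stay away from $\pm\pi$. Bode's integral relations determine how much feedback is then available. Barratt and Boyd [3] showed that loop shaping with an unstructured controller is convex in the closed-loop map. Bryant and Halikias [4] used the gain-phase relation to shape a single loop by linear programming.

Decentralized design is much less understood. Convexity in the Youla parameter is governed by quadratic invariance [5], [6], which for diagonal controllers requires a diagonal plant. Some problems for positive systems are also convex [7]. In general, the stabilizing decentralized static gains can have exponentially many connected components [8]. Methods for general plants therefore rely on sufficient conditions [9], [10] or on local iterations between controllers and multipliers [11].

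Building on the phase theory of [12], Woolcock and Schmid [1] introduced a structured phase index $\psi$ as a companion to $\mu$ [13]. They proved a stability criterion that uses a bound on $\psi$ at some frequencies and a bound on $\mu$ at the others; see [14] for a related criterion. They closed by proposing synthesis with a phase requirement at low frequencies and a gain requirement at high frequencies.

In this paper we show that specifications of this kind make decentralized synthesis convex. We assume a stable plant, stable scalar controllers and fixed frequency bands. We also require *integrity*, meaning stability when any loops are switched off. The results are as follows.

1. The exact synthesis problem, with no relaxation, is convex in $\log K$ and the margins jointly (Theorem 1).
2. With three bands per loop and a mild condition on their edges, a Bode integral and frequency-wise tests decide whether a controller of any order meets the specification (Theorem 2).
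3. For full performance blocks, analogous results hold for the multiplier bounds, with convexity in the controller and multipliers jointly (Lemma 3 and Theorem 3).
4. If no principal minor of the plant vanishes on the extended imaginary axis, the same phase condition, together with minimum phase minors that are positive at $s=0$, characterizes when unlimited feedback is compatible with detuning the loops (Theorem 4).

Several ingredients have precedents. Components of the complement of an amoeba are convex [15]. The same holds for closed coamoebas, by an argument of Passare, and each cell of the associated hyperplane arrangement contains at most one component [16, Section 2]. These facts correspond to the pure gain and pure phase cases of the convexity in Lemma 2. We give a direct proof that covers mixed coordinates, margins and performance. Convexity of $D$-scaling in $\log D$ is known [17]. Lemma 1 is a form of the classical mixed boundary value problem [2], [18], and the interchange of infimum and integral in Theorem 2 is standard [19]. Steady-state conditions for integrity appear in [20].

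Section II formulates the problem and Section III collects the analytic tools. Section IV studies a single frequency, and Section V contains the main results. Section VI treats two loops, including the rotating body of [1].

*Notation:* $\hat{\mathbb C}=\mathbb C\cup\{\infty\}$ and $[n]=\{1,\dots,n\}$. A sector is written $\mathbf{sec}(\alpha,\beta)=\{re^{j\theta}:r\ge0,\ \alpha\le\theta\le\beta\}$. For $S\subseteq[n]$, $A[S]$ is the principal submatrix of $A$ and $A_S=\det A[S]$, with $A_\emptyset=1$.

The closed right half plane (RHP) and the imaginary axis include $\infty$. The algebra $\mathcal A$ consists of the functions that are analytic in the open RHP, continuous on the closed RHP and real on the real axis. It carries the supremum norm and contains $\mathcal{RH}_\infty$ as a dense subspace. A *controller* is a diagonal matrix over $\mathcal A$. It is *minimum phase* if it equals $e^\zeta=\operatorname{diag}(e^{\zeta_i})$ with $\zeta\in\mathcal A^n$. Equivalently, each $k_i$ has no zeros in the closed RHP and $k_i(0)>0$.

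As in [1], $\phi(B)$ is the supremum of $|\angle z|$ over the numerical range of $B$, and
$$\psi(A)=\pi-\inf\{\phi(B):B\text{ diagonal},\ \det(I+AB)=0\}.$$
We write $\mu_\chi$ for the structured singular value with complex block structure $\chi$, and $\mu$ for the diagonal structure.

## II. Problem Formulation

Consider the system
$$e=G_{11}d+G_{12}u,\qquad y=G_{21}d+Pu,\qquad u=-Ky, \tag{1}$$
with all entries in $\mathcal A$. The matrix $P=(p_{il})$ is $n\times n$, and we put $L=PK$. After changing the signs of some inputs, we may assume $p_{ii}(0)\ge0$.

The matrix $G_{11}$ is square, and performance is measured by $\mu_\chi$ of the map $d\mapsto e$. One full block gives the $\mathcal H_\infty$ norm, and further blocks describe additional plant uncertainty.

Infinite loop gains will be allowed. For $z\in\hat{\mathbb C}^n$, choose diagonal $X,Y$ with $z_i=X_{ii}/Y_{ii}$, where $X_{ii}$ and $Y_{ii}$ are not both zero. We call $z$ *singular* for $A$ if $\det(Y+XA)=0$. If $z$ is not singular for $P(j\omega)$, the closed-loop matrix at that frequency is
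$$T(z)=G_{11}-G_{12}(Y+XP)^{-1}XG_{21}.$$
Neither notion depends on the choice of $X$ and $Y$.

Loop $i$ has prescribed edges $0\le a_i<b_i<\infty$. They define its *high-gain band* $[0,a_i]$, *phase band* $[a_i,b_i]$ and *roll-off band* $[b_i,\infty]$. The high-gain band is absent if $a_i=0$.

The edges of all loops divide $[0,\infty]$ into closed intervals, called cells. Let $\Omega$ be their disjoint union, so that each positive edge occurs twice. On each cell, $[n]$ is partitioned into the sets $H$, $\Phi$ and $R$ of loops in their high-gain, phase and roll-off bands.

A *profile* $x=(x_1,\dots,x_n)$ assigns to loop $i$ one continuous real function on each of its bands. It defines a continuous map $\Omega\to\mathbb R^n$, and we give profiles the supremum norm. A *margin* is a profile $\delta\ge0$ with $\delta_i\le\pi/2$ on the phase band. For vectors $x,\delta$, let $\mathbf Z(x,\delta)=\prod_i\mathbf Z_i$, where
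$$\mathbf Z_i=\begin{cases}\{|z|\ge e^{x_i-\delta_i}\}\cup\{\infty\},& i\in H,\\ \mathbf{sec}(x_i-\delta_i,x_i+\delta_i)\cup\{\infty\},& i\in\Phi,\\ \{|z|\le e^{x_i+\delta_i}\},& i\in R.\end{cases}$$
The set $\mathbf Z(0,\delta(\omega))$ contains the multiplicative perturbations that the loops must tolerate at $\omega$.

**Definition 1.** A controller $K$ is *feasible* for the margin $\delta$ if:

- **(S1)** For every $S\subseteq[n]$, $\det(I+L[S])$ has no zeros in the closed RHP.
- **(S2)** For every $\omega\in\Omega$, no $\Delta\in\mathbf Z(0,\delta(\omega))$ is singular for $L(j\omega)$, even after some of its coordinates in $H$ are replaced by $0$.

Its worst-case performance is
$$J(K,\delta)=\max_{\omega\in\Omega}\ \max_{\Delta\in\mathbf Z(0,\delta(\omega))}\mu_\chi\big(T(K(j\omega)\Delta)\big).$$

Condition (S1) is integrity. Condition (S2) forces $k_i(j\omega)\ne0$ on $[0,b_i]$, so $K\Delta$ is well defined.

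**Remark 1.** Suppose all loops have the same bands and the same margin $\delta$, with $\delta<\pi/2$ on the phase band. Then (S2) says that no principal minor of $L$ vanishes on $[0,b]$ and that
$$\begin{aligned}e^{\delta}\mu(L[S]^{-1})&<1\quad\text{on }[0,a],\text{ for all }S\neq\emptyset,\\ \delta+\psi(L)&<\pi\quad\text{on }[a,b],\\ e^{\delta}\mu(L)&<1\quad\text{on }[b,\infty].\end{aligned}$$
The gain conditions follow from the definition of $\mu$. For the phase condition, (S2) allows a slight increase of $\delta$ by compactness, and the converse follows from (F3) below. When $a=0$, these are the conditions of [1, Theorem 3], with $\psi$ and $\mu$ in place of their upper bounds.

**Problem 1.** Find a convex formulation of the minimization of $J$ over all feasible controllers.

**Problem 2.** Given $\delta$ and $\gamma$, decide from the plant's frequency response whether a feasible controller with $J<\gamma$ exists.

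## III. Mathematical Preliminaries

We use three standard facts.

**(F1)** Let $h$ be upper semicontinuous on the strip $0\le\operatorname{Re}t\le1$, subharmonic inside it, and at most $C(1+|t|)$. If $h\le c_0$ and $h\le c_1$ on the left and right boundary lines, then $h(t)\le(1-\operatorname{Re}t)c_0+(\operatorname{Re}t)c_1$. This is the Phragmén–Lindelöf principle.

**(F2)** The function $\mu_\chi$ is continuous, and $\log\mu_\chi$ of an analytic matrix function is subharmonic [13], [21]. We allow the constant $-\infty$.

**(F3)** Suppose all principal minors of $A$ are nonzero and a product of open sectors contains no singular point. Then this remains true when $0$ and $\infty$ are added to each sector.

To see (F3), send the chosen coordinates to $0$ or $\infty$ along rays. The normalized determinant converges to a polynomial in the other coordinates whose constant term is a principal minor. By Hurwitz's theorem this polynomial has no zeros in the remaining sectors.

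For $a_i>0$, define the integrable weight
$$w_i(\omega)=\frac{\operatorname{sgn}(b_i-\omega)}{\sqrt{|(\omega^2-a_i^2)(\omega^2-b_i^2)|}},\qquad \mathcal I_i(x)=\int_0^\infty w_i(\omega)x_i(\omega)\,d\omega. \tag{2}$$
For $\zeta\in\mathcal A^n$, let $x^\zeta$ be the profile equal to $\operatorname{Im}\zeta_i(j\omega)$ on the phase band of loop $i$ and to $\operatorname{Re}\zeta_i(j\omega)$ on its other bands. The following lemma is proved in the Appendix.

**Lemma 1.** If all $a_i>0$, the closure of $\{x^\zeta:\zeta\in\mathcal A^n\}$ is the set of profiles with $\mathcal I_1(x)=\dots=\mathcal I_n(x)=0$.

Up to approximation, causality therefore imposes exactly one linear constraint per loop.

## IV. Structured Gain-Phase Region

In this section the frequency and the partition $(H,\Phi,R)$ are fixed. The matrices in (1) are constant, and we write $A$ for $P$. We are given real numbers $\alpha_S$ with $A_S=|A_S|e^{j\alpha_S}\neq0$ for $H\subseteq S\subseteq H\cup\Phi$. Margin vectors satisfy $\delta\ge0$, with $\delta_i\le\pi/2$ for $i\in\Phi$.

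**Definition 2.** A pair $(x,\delta)$ is *admissible* for $A$ if $\mathbf Z(x,\delta)$ contains no singular point and
$$|x_i+\alpha_{S\cup\{i\}}-\alpha_S|<\pi\qquad\text{for } i\in\Phi,\ \ H\subseteq S\subseteq(H\cup\Phi)\setminus\{i\}. \tag{3}$$
For such a pair, put $M(x,\delta)=\max_{z\in\mathbf Z(x,\delta)}\mu_\chi(T(z))$.

If the loops in $S$ have infinite gain and all others except $i$ have zero gain, the determinant is $A_S+A_{S\cup\{i\}}z_i$. Equality in (3) would therefore place a singular point on the ray of angle $x_i$.

**Lemma 2.** The admissible pairs form a convex set, and $\log M$ is convex on it.

*Proof.* Let $(x^\tau,\delta^\tau)$, $0\le\tau\le1$, be the segment between two admissible pairs. Write $(\dot x,\dot\delta)$ for its derivative and $\mathbf Z^\tau=\mathbf Z(x^\tau,\delta^\tau)$. The inequalities (3) hold along the segment.

*A curve through each point.* Let $z^*\in\mathbf Z^{\tau^*}$ and $V=\{l:z_l^*\ne0,\infty\}$. For $l\in V\cap\Phi$, write the angle of $z_l^*$ as $x_l^{\tau^*}+\eta_l\delta_l^{\tau^*}$ with $|\eta_l|\le1$. Keep the coordinates outside $V$ fixed, and for $l\in V$ set
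$$z_l(t)=z_l^*e^{(t-\tau^*)\nu_l},\qquad \nu_l=\begin{cases}\dot x_l-\dot\delta_l,&l\in H,\\ j(\dot x_l+\eta_l\dot\delta_l),&l\in\Phi,\\ \dot x_l+\dot\delta_l,&l\in R.\end{cases} \tag{4}$$
Changing $\operatorname{Im}t$ rotates the gain coordinates and rescales the phase coordinates. Hence $z(t)\in\mathbf Z^{\operatorname{Re}t}$ throughout the strip $0\le\operatorname{Re}t\le1$.

*Absence of singular points.* Suppose some $z^*\in\mathbf Z^{\tau^*}$ is singular, and choose $(\tau^*,z^*)$ to minimize the size of $V$. Then $V\neq\emptyset$, since otherwise $z^*\in\mathbf Z^0$. Pick $i\in V$, outside $\Phi$ if possible.

Keep the coordinates outside $V$ fixed. Let $\mathcal Y$ be the compact set of tuples $(\tau,(z_l)_{l\in V\setminus\{i\}})$ with $z_l\in\mathbf Z_l^\tau$. Expanding along row $i$ gives
$$\det(Y+XA)=c_0Y_{ii}+c_1X_{ii}.$$
By minimality, $c_0\neq0$ on $\mathcal Y$ if $i\in\Phi\cup R$, and $c_1\ne0$ on $\mathcal Y$ if $i\in\Phi\cup H$. Thus $g=c_1/c_0$ is a continuous map $\mathcal Y\to\hat{\mathbb C}$, and the only choice of $z_i$ that gives a singular point is $-1/g$.

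If $i\notin\Phi$, put
$$h=\log|g|+x_i^\tau+\delta_i^\tau\quad(i\in R),\qquad h=\log|1/g|-x_i^\tau+\delta_i^\tau\quad(i\in H).$$
Then $e^h$ is finite and continuous, and $h<0$ exactly when $-1/g\notin\mathbf Z_i^\tau$. In particular $h<0$ for $\tau=0,1$.

If $i\in\Phi$, then $V\subseteq\Phi$ and $g\ne0,\infty$. Parametrize $\mathcal Y$ by a box, using
$$z_l=r_le^{j(x_l^\tau+\eta_l\delta_l^\tau)},\qquad r_l\in[0,\infty],\quad \eta_l\in[-1,1].$$
Let $S=\{l:z_l^*=\infty\}$. On the box, choose the continuous argument of $g$ that equals $\alpha_{S\cup\{i\}}-\alpha_S$ when all $r_l=0$. Put
$$h=|x_i^\tau+\arg g|+\delta_i^\tau-\pi.$$
Again $h<0$ implies $-1/g\notin\mathbf Z_i^\tau$. On each of the connected faces $\tau=0,1$, the function $x_i^\tau+\arg g$ avoids $[\pi-\delta_i^\tau,\pi+\delta_i^\tau]+2\pi\mathbb Z$. By (3), it lies in $(-\pi,\pi)$ when all $r_l=0$. Hence $h<0$ on both faces.

In every case $h$ is bounded above, and compactness gives $h\le-\epsilon<0$ for $\tau=0,1$. Along the curve (4), $h$ is subharmonic in $t$. By (F1), $h<0$ at $t=\tau^*$. This contradicts the singularity of $z^*$.

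*Performance.* For any $z^*\in\mathbf Z^{\tau^*}$, the function $T(z(t))$ is now analytic on the strip, and it is bounded by compactness. By (F1) and (F2),
$$\mu_\chi(T(z^*))\le M(x^0,\delta^0)^{1-\tau^*}M(x^1,\delta^1)^{\tau^*}.\qquad\blacksquare$$

We next consider multiplier bounds. Suppose $\chi$ has only full blocks, and partition $d$ and $e$ accordingly. For $\sigma_l,\rho_i,\gamma>0$ and real $\vartheta_i$, define a Hermitian form in $(d,u)$ by
$$Q=\sum_l\sigma_l^2\big(\|e_l\|^2-\gamma^2\|d_l\|^2\big)+\sum_i\rho_i^2Q_i,$$
$$Q_i=\begin{cases}|u_i|^2-e^{2(x_i-\delta_i)}|y_i|^2,&i\in H,\\ -4\operatorname{Re}(e^{-j\vartheta_i}\bar y_iu_i),&i\in\Phi,\\ e^{2(x_i+\delta_i)}|y_i|^2-|u_i|^2,&i\in R.\end{cases}$$

**Definition 3.** These data form a *certificate* if $Q$ is negative definite, (3) holds, and $|\vartheta_i-x_i|\le\pi/2-\delta_i$ for $i\in\Phi$.

Without a performance channel, the definiteness condition is the $D$-scaling test when $R=[n]$. When $\Phi=[n]$ and the margins are equal, it is the strict form of the matrix inequality in [1, Lemma 6].

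**Lemma 3.** A certificate implies that $(x,\delta)$ is admissible and $M(x,\delta)<\gamma$. Certificates form a convex set in the variables $(x,\delta,\vartheta,\log\rho,\log\sigma,\log\gamma)$.

*Proof.* If $z\in\mathbf Z(x,\delta)$ and $Yu+Xy=0$, every $Q_i$ is nonnegative. Taking $d=0$ forces $u=0$, so $z$ is not singular. For general $d$, the inequality $Q<0$ bounds a block-scaled norm of $T(z)$ strictly by $\gamma$. Hence $\mu_\chi(T(z))<\gamma$.

Now interpolate two certificates affinely in the stated variables, and extend the parameter $t$ to the strip. Only definiteness needs to be checked.

For $i\in\Phi$, replace $(x_i,\delta_i)$ by $(\vartheta_i,\pi/2)$. At both endpoints, the preceding argument shows that the enlarged set has no singular point. The inequalities (3) persist, because every ray with angle between $x_i$ and $\vartheta_i$ lies in the enlarged sector. By Lemma 2, the enlarged pairs are admissible along the whole segment.

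Put $c_i(t)=e^{x_i(t)-\delta_i(t)}$, $e^{j\vartheta_i(t)/2}$ or $e^{x_i(t)+\delta_i(t)}$, according as $i\in H$, $\Phi$ or $R$. Define
$$(\xi_i^+,\xi_i^-)=\rho_i(t)\begin{cases}(u_i,\ c_iy_i),&i\in H,\\ (c_iy_i-u_i/c_i,\ c_iy_i+u_i/c_i),&i\in\Phi,\\ (c_iy_i,\ u_i),&i\in R,\end{cases}$$
and append the pairs $\sigma_l(t)(e_l,\gamma(t)d_l)$. Direct expansion shows that $\|\xi^+\|^2-\|\xi^-\|^2$ is the form $Q$ at parameter $\operatorname{Re}t$.

The equation $\xi^-=0$ sets $d=0$ and closes the loops with gains $\infty$, $c_i^2$ and $0$, respectively. This point lies in the enlarged set, so $(d,u)\mapsto\xi^-$ is invertible. After its rows are normalized by factors $e^{O(1+|t|)}$, this map ranges over a compact set of invertible matrices.

The matrix $N(t):\xi^-\mapsto\xi^+$ is therefore analytic, with $\log\|N(t)\|\le C(1+|t|)$. It has norm less than $1$ at every point of both boundary lines. By (F1) and the strong maximum principle, $\|N(t)\|<1$ in the strip. Thus $Q$ is negative definite along the segment. $\blacksquare$

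## V. Main Results

Put $b_S=\min_{i\in S}b_i$. We will see that feasibility requires
$$P_S(0)>0\quad\text{and}\quad P_S(j\omega)\neq0\ \text{ for }0\le\omega\le b_S,\qquad\emptyset\ne S\subseteq[n]. \tag{P}$$
Under (P), let $\alpha_S(\omega)$ be the continuous argument of $P_S(j\omega)$ with $\alpha_S(0)=0$, and let $\alpha_\emptyset=0$.

Given a margin $\delta$, let $\mathcal C(\omega)$ consist of all $x\in\mathbb R^n$ with the following property. For every $E\subseteq H$, the pair $(x,\delta(\omega))$ with the coordinates in $E$ deleted is admissible for $P(j\omega)[[n]\setminus E]$. For $0<\gamma\le\infty$, put
$$\mathcal C_\gamma(\omega)=\{x\in\mathcal C(\omega):M(x,\delta(\omega))<\gamma\}.$$
These regions depend only on the plant and the specification. They have three properties.

- **(C1)** Each region is convex, by Lemma 2.
- **(C2)** Their graph is open in $\Omega\times\mathbb R^n$, by compactness and continuity.
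- **(C3)** Increasing a coordinate in $H$ preserves membership, since it shrinks $\mathbf Z$.

Suppose the entries of $K$ have no zeros on the imaginary axis. Let $\theta_i(\omega)$ be the change in the argument of $k_i$ from $0$ to $j\omega$. The *profile of $K$* equals $\theta_i$ on the phase band of loop $i$ and $\log|k_i|$ on its other bands. The profile of $e^\zeta$ is $x^\zeta$.

The next lemma shows that integrity selects precisely the phase branches in (3).

**Lemma 4.** Such a controller is feasible if and only if (P) holds, all $k_i(0)>0$, and its profile lies in $\mathcal C(\omega)$ for every $\omega\in\Omega$.

*Proof.* When all $k_i(0)>0$, multiplication by $K(j\omega)$ maps $\mathbf Z(0,\delta)$ onto $\mathbf Z(x,\delta)$, where $x$ is the profile of $K$. Both sides of the equivalence therefore imply (S2), which we now assume.

For $r\in[0,1]^n$, define
$$f(\omega,r)=\det\big(I-\operatorname{diag}(r)+\operatorname{diag}(r)L(j\omega)\big).$$
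Let $\Sigma\subset[0,\infty]\times[0,1]^n$ be the union, over all cells, of the sets on which
$$r_i\in\{0\}\cup[\tfrac12,1]\ \ (i\in H),\qquad r_i\in[0,1]\ \ (i\in\Phi),\qquad r_i\in[0,\tfrac12]\ \ (i\in R).$$
By (S2), $f\ne0$ on $\Sigma$.

Over the last cell, $\Sigma$ is a box. Each earlier cell contributes a disjoint union of boxes, and each of these meets the contribution of the next cell in a nonempty box. Working downwards through the cells, we obtain a continuous argument $\Theta$ of $f$ on $\Sigma$ with $\Theta(\omega,0)=0$.

Let $\mathbf 1_S$ be the indicator vector of $S$, and let $N_S$ be the number of RHP zeros of $\det(I+L[S])$. We have
$$f(\omega,\tfrac12\mathbf 1_S)=2^{-|S|}\det(I+L(j\omega)[S]),\qquad f(\omega,\mathbf 1_S)=L_S(j\omega).$$
Since $f$ is real at $\omega=\infty$, we have $\Theta(\infty,\frac12\mathbf 1_S)=0$. The argument principle then gives $\Theta(0,\frac12\mathbf 1_S)=\pi N_S$. Since $f$ is real at $\omega=0$, also $\Theta(0,\mathbf 1_S)=\pi N_S$.

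It follows that $L_S(0)$ has sign $(-1)^{N_S}$. For $\omega\le b_S$, the point $(\omega,\mathbf 1_S)$ lies in $\Sigma$, so $L_S(j\omega)\neq0$ and
$$\Theta(\omega,\mathbf 1_S)=\pi N_S+\alpha_S(\omega)+\sum_{i\in S}\theta_i(\omega).$$
Here $\alpha_S$ denotes the change in the argument of $P_S$, which agrees with its earlier definition under (P).

Let $i\in\Phi$ and $S\subseteq(H\cup\Phi)\setminus\{i\}$. On the segment from $\mathbf 1_S$ to $\mathbf 1_{S\cup\{i\}}$, the function $f$ is affine and nonzero. Its argument changes by less than $\pi$, so
$$\big|\theta_i+\alpha_{S\cup\{i\}}-\alpha_S+\pi(N_{S\cup\{i\}}-N_S)\big|<\pi. \tag{5}$$

If (S1) holds, every $N_S$ is zero. Then all $L_S(0)>0$, which gives $k_i(0)>0$ and (P). Inequality (5) gives (3) for every deleted set $E$.

Conversely, the stated conditions give $L_S(0)>0$, so every $N_S$ is even. For $S\ne\emptyset$, choose $i\in S$ with $b_i=b_S$. In the cell ending at $b_i$, we have $i\in\Phi$ and $S\subseteq H\cup\Phi$. Comparing (3) and (5) there gives $|N_S-N_{S\setminus\{i\}}|<2$. Hence $N_S=N_{S\setminus\{i\}}$, and induction from $N_\emptyset=0$ proves (S1). $\blacksquare$

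Our first theorem solves Problem 1.

**Theorem 1.** Consider the stable system (1) with fixed edges $0\le a_i<b_i<\infty$.

(a) The pairs $(\zeta,\delta)$ for which $e^\zeta$ is feasible for $\delta$ form a convex set. Along any segment in this set,
$$J(e^{\zeta^\tau},\delta^\tau)\le J(e^{\zeta^0},\delta^0)^{1-\tau}\,J(e^{\zeta^1},\delta^1)^{\tau}.$$

(b) If some controller is feasible for $\delta$ with $J<\gamma$, then so is a rational minimum phase controller.

*Proof.* (a) The profile $x^\zeta$ is linear in $\zeta$, and the $\alpha_S$ depend only on the plant. Apply Lemma 4, and then Lemma 2 at every frequency and for every deleted set $E$.

(b) Feasibility and $J<\gamma$ persist under small uniform changes of $K$, by compactness. We may therefore assume that $K$ is rational. A nonconstant stable rational function takes only finitely many real values on the imaginary axis. After adding small real constants, we may also assume that no $k_i$ vanishes there.

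Let $s_1,\dots,s_m$ be the RHP zeros of $k_i$, with multiplicity. Put
$$q(s)=\sqrt{s^2+b_i^2},\qquad v_i(s)=\prod_{l=1}^m\frac{q(s_l)-q(s)}{q(s_l)+q(s)}.$$
The function $q$ maps the open RHP conformally onto the open RHP with $(0,b_i]$ removed. Thus $v_i\in\mathcal A$ has exactly the zeros of $k_i$.

For $\omega\le b_i$, we have $q(j\omega)\in[0,b_i]$. Grouping conjugate zeros then gives $0<v_i(j\omega)\le1$. For $\omega\ge b_i$, $q(j\omega)$ is imaginary and $|v_i(j\omega)|=1$.

The controller $\operatorname{diag}(k_i/v_i)$ is minimum phase. Its profile equals that of $K$ on the phase and roll-off bands, and is no smaller on the high-gain bands. By (C3) and Lemma 4, it is feasible with $J<\gamma$. A sufficiently close rational approximation has the same properties. $\blacksquare$

**Remark 2.** Strict continuous lower bounds on $|k_i(j\omega)|$ over closed subsets of $[0,b_i]$ may be added to the specification. They are convex in $\zeta$ and are preserved by the proof of (b). With $a_i=0$, this makes the trade-off between phase and gain robustness proposed in [1] a convex problem for diagonal controllers.

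Our second theorem solves Problem 2 by eliminating the controller.

**Theorem 2.** Consider the stable system (1). Suppose that $a_i>0$ and $a_i\ne b_l$ for all $i,l$. Fix a margin $\delta$ and $0<\gamma\le\infty$. A feasible controller with $J<\gamma$ exists if and only if:

1. Condition (P) holds.
2. $\mathcal C_\gamma(\omega)\neq\emptyset$ for every $\omega\in\Omega$.
3. For every nonzero $\lambda\in[0,\infty)^n$,
$$\int_0^\infty\ \inf_{x\in\mathcal C_\gamma(\omega)}\ \sum_{i=1}^n\lambda_iw_i(\omega)x_i\ d\omega<0. \tag{6}$$

The integral may equal $-\infty$. The controller can be chosen rational and minimum phase.

*Proof.* Conditions 1 and 2 are necessary by Theorem 1(b) and Lemma 4, so assume them. Let $\mathcal X$ be the set of profiles with $x(\omega)\in\mathcal C_\gamma(\omega)$ on $\Omega$. It is convex and open by (C1) and (C2). By Lemmas 1 and 4 and Theorem 1(b), a suitable controller exists exactly when
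$$0\in\mathcal I(\mathcal X),\qquad\mathcal I=(\mathcal I_1,\dots,\mathcal I_n).$$

*Step 1: $\mathcal X$ is nonempty.* Near a frequency that is not an edge, any point of the region gives a constant local selection, by (C2).

At an edge, we need points in the two adjacent regions that agree in every loop whose band does not change. Since $a_i\ne b_l$, the changing loops all have their phase bands on the same side. Choose a point in the region on that side. On the other side, let the changing coordinates tend to $-\infty$ for a roll-off band, or to $+\infty$ for a high-gain band.

The corresponding sets $\mathbf Z_i$ shrink to $\{0\}$ or $\{\infty\}$. Both points lie in the original sectors, which also covers deleted loops. No new inequality (3) arises. By compactness, sufficiently large finite values give a point of the second region.

A partition of unity on $[0,\infty]$ now combines these local selections into an element of $\mathcal X$. It can be made to pass through any given point of $\mathcal C_\gamma(\omega_0)$, provided $\omega_0$ is not an edge.

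*Step 2: the integral in (6) equals $\inf_{x\in\mathcal X}\lambda^{\mathrm T}\mathcal I(x)$.* Denote the integrand by $h$. Let $x^1,x^2,\dots$ be dense in $\mathcal X$, and put $f_m=\sum_i\lambda_iw_ix_i^m$. By Step 1, $h=\inf_mf_m$ almost everywhere. Thus $h$ is measurable, and monotone convergence gives
$$\int\min_{m\le k}f_m\ \longrightarrow\ \int h\qquad(k\to\infty).$$
Write $\min_{m\le k}f_m=\sum_{m\le k}c_mf_m$, where $c$ is a measurable map into the unit simplex. By Lusin's theorem, $c$ is an almost everywhere limit of continuous maps $\tilde c$ from $[0,\infty]$ into the simplex. Each profile $\sum_m\tilde c_mx^m$ belongs to $\mathcal X$. Dominated convergence gives $\inf_{\mathcal X}\lambda^{\mathrm T}\mathcal I\le\int h$. The reverse inequality is immediate.

*Step 3: separation.* The linear map $\mathcal I$ is continuous and onto $\mathbb R^n$, so $\mathcal I(\mathcal X)$ is open and convex. By (C3), it is also invariant under addition of nonnegative vectors.

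If it contains $0$, openness and Step 2 give (6). Otherwise there is $\lambda\ne0$ with $\lambda^{\mathrm T}\mathcal I\ge0$ on $\mathcal X$. The invariance forces $\lambda\ge0$, so (6) fails. $\blacksquare$

The left side of (6) is concave and positively homogeneous in $\lambda$. Once the regions are known, condition 3 is a concave maximization over a simplex of dimension $n-1$. A single $\lambda$ violating (6) rules out controllers of every order.

For the multiplier version, suppose that (P) holds, $\chi$ has only full blocks and $\gamma<\infty$. Let $\overline{\mathcal C}_\gamma(\omega)$ consist of those $x$ for which $(x,\delta(\omega))$ has:

- a certificate at level $\gamma$ for the full system, and
- for each nonempty $E\subseteq H$, a certificate without performance channel after deleting the loops in $E$.

Call $e^\zeta$ *certified* if $x^\zeta(\omega)\in\overline{\mathcal C}_\gamma(\omega)$ on $\Omega$.

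**Theorem 3.** Under these assumptions, certified controllers are feasible and have $J<\gamma$. The triples $(\zeta,\delta,\log\gamma)$ for which $e^\zeta$ is certified form a convex set. If the edges are as in Theorem 2, a certified controller exists if and only if conditions 2 and 3 of that theorem hold for $\overline{\mathcal C}_\gamma$.

*Proof.* The first two claims follow from Lemmas 3 and 4. For the last, the proof of Theorem 2 applies once we verify (C1)–(C3) and the construction at an edge.

Property (C1) follows from Lemma 3. For (C2), write $\vartheta_i=x_i+\eta_i(\pi/2-\delta_i)$ and keep $\eta_i\in[-1,1]$ fixed. Property (C3) holds because increasing a coordinate in $H$ decreases $Q$.

At an edge, begin with the certificates on the phase side. The term $Q_i$ of a changing loop vanishes when $u_i=0$ and when $y_i=0$. Remove these terms.

For a roll-off band, the remaining form is negative definite on the subspace where the changing $u_i$ vanish. By Finsler's lemma, subtracting a large multiple of $\sum|u_i|^2$ makes it negative definite everywhere. Adding a small multiple of $\sum|y_i|^2$ preserves this, and gives a certificate for all sufficiently negative $x_i$.

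For a high-gain band, exchange $u_i$ and $y_i$ to obtain a certificate for all sufficiently large $x_i$. If some changing loops are deleted, first set their inputs and $d$ to zero and discard the nonnegative terms in $e$. There are finitely many deleted sets, so one choice of $x$ serves for all. $\blacksquare$

On a phase band, Definition 1 requires tolerance of arbitrarily large gains. Our last result shows that the same phase condition arises when gains may only be reduced. Call $K$ *$\delta$-detunable* if $\det(I+PKB)$ has no zeros in the closed RHP for every constant diagonal $B$ with $\|B\|\le1$ and $\phi(B)\le\delta$.

**Theorem 4.** Suppose that $P$ is stable, all $p_{ii}(0)>0$, and no principal minor of $P$ vanishes on the imaginary axis, including at $\infty$. The following are equivalent.

(i) For some $\delta\in(0,\pi/2)$, there are $\delta$-detunable controllers with $\min_i|p_{ii}(1)k_i(1)|$ arbitrarily large.

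(ii) Every $P_S$ is positive at $0$ and has no RHP zeros. For every $\omega\in[0,\infty]$, some $x\in\mathbb R^n$ satisfies (3), with $\Phi=[n]$, and
$$\psi\big(P(j\omega)\operatorname{diag}(e^{jx_i})\big)<\pi.$$

The proof is in the Appendix. The phase condition in (ii) is not automatic. For example, let
$$P=\begin{bmatrix}1&1\\1-c&1\end{bmatrix},\qquad c(s)=\left(\frac{1+s/100}{1+s}\right)^5.$$
All principal minors are minimum phase, but $\alpha_{\{1,2\}}(10)<-2\pi$, so (3) has no solution at $\omega=10$.

## VI. Example

Let $P\in\mathcal{RH}_\infty^{2\times2}$, where $p_{11}$ and $p_{22}$ are positive at $0$ and have no finite zeros in the closed RHP. Give both loops the edges $0<a<b$ and the constant margins $\delta_H,\delta_\Phi,\delta_R$. Take $\gamma=\infty$, and write $w$ for the common weight. Put
$$\kappa=\frac{p_{12}p_{21}}{p_{11}p_{22}},\qquad \nu_\pm=1\pm\sqrt{\kappa(j\omega)},$$
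and assume that $\kappa(j\omega)\notin[1,\infty)$ on $[0,b]$. Then (P) holds. On $[0,b]$, let $\varphi_-\le0\le\varphi_+$ be the principal arguments of $\nu_\pm$ in increasing order. The segment joining $\nu_\pm$ contains $1$ and avoids $0$, so $\varphi_+-\varphi_-<\pi$.

The substitution $\hat z_i=p_{ii}z_i$ turns the determinant for $P$ into that for the normal matrix
$$\hat A=\begin{bmatrix}1&\sqrt\kappa\\ \sqrt\kappa&1\end{bmatrix},$$
whose eigenvalues are $\nu_\pm$. It translates the regions by the profiles of the $p_{ii}$. This leaves (6) unchanged: apply Lemma 1 to the logarithm of $p_{ii}(s)(1+\epsilon s)^{r_i}$, where $r_i$ is the relative degree, and let $\epsilon\to0$.

The regions of $\hat A$ are convex and symmetric in the two loops. It therefore suffices to take $\lambda=(\frac12,\frac12)$ and $x=(t,t)$ in (6). On the three bands, the allowed values of $t$ are
$$\begin{gathered}t>\delta_H-\log\min(1,|\nu_+|,|\nu_-|),\\ -\pi+\delta_\Phi-\varphi_-<t<\pi-\delta_\Phi-\varphi_+,\\ t<-\delta_R-\log\max(|\nu_+|,|\nu_-|).\end{gathered}$$

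The gain bounds follow from Remark 1, since $\mu$ of a normal matrix is its spectral radius. For $t$ in the stated phase interval, (3) holds because the continuous argument of $\det\hat A$ is $\varphi_++\varphi_-$. We can also choose $\vartheta$ with $|\vartheta-t|\le\pi/2-\delta_\Phi$ and $|\vartheta+\varphi_\pm|<\pi/2$, which gives a certificate. At either endpoint, a point $\hat z_1=\hat z_2=-1/\nu_\pm$ is singular. Convexity then excludes all values beyond the endpoints.

Put $W_g=\int_0^a|w|=\int_b^\infty|w|$ and $W_\phi=\int_a^b|w|$. By Theorem 2, the specification can be met if and only if
$$W_g(\delta_H+\delta_R)+\Gamma<W_\phi(\pi-\delta_\Phi), \tag{7}$$
where
$$\Gamma=\int_0^a|w|\log\frac1{\min(1,|\nu_+|,|\nu_-|)}+\int_a^b|w|\,|\varphi_-|+\int_b^\infty|w|\log\max(|\nu_+|,|\nu_-|).$$
All three terms are nonnegative. With $\Gamma=0$, (7) is the single-loop limit. Thus $\Gamma$ is the exact cost of interaction for this specification.

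Now take the stabilized rotating body of [1, Section VI] as the plant:
$$P(s)=\frac1{s+1}\begin{bmatrix}1&c\\-c&1\end{bmatrix},\qquad c\ge0.$$
Here $\kappa=-c^2$, and (7) becomes
$$\delta_H+\delta_R+\tfrac12\log(1+c^2)<\frac{W_\phi}{W_g}\,(\pi-\delta_\Phi-\arctan c).$$
For $b/a=100$, we have $W_\phi/W_g\approx3.814$. With a $30^\circ$ phase margin and a 6 dB roll-off margin, the supremum of the feedback $\delta_H$ is about 81 dB for $c=0$ and about 12 dB for $c=10$. Rational diagonal controllers approach these values, and no feasible controller exceeds them.

## VII. Conclusion

For a stable plant, decentralized synthesis with integrity is convex in the logarithm of the controller when each loop has a phase margin on one prescribed band and gain margins elsewhere. Under the edge conditions of Theorem 2, frequency-wise tests and a Bode integral determine the achievable performance exactly.

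We do not claim a polynomial-time algorithm. The exact regions involve $\mu$ and $\psi$, and even the multiplier version has exponentially many subset conditions in $n$. Unstable plants, matrix-valued local controllers, bounds on controller order and optimization of the band edges are not treated here.

## VIII. Appendix

### A. Proof of Lemma 1

It suffices to treat one loop. Define $F\in\mathcal A$ by
$$F(s)=\int_0^s\big((v^2+a^2)(v^2+b^2)\big)^{-1/2}dv,$$
with the branch that is positive on the positive real axis. On the three bands, $dF$ equals $j|w|\,d\omega$, $|w|\,d\omega$ and $-j|w|\,d\omega$, respectively. Cauchy's theorem in the first quadrant gives
$$\mathcal I(x^\zeta)=\operatorname{Im}\int_0^{j\infty}\zeta\,dF=\operatorname{Im}\int_0^\infty\zeta\,dF=0.$$
Taking $\zeta=1$ shows that the two gain bands have the same total weight $W_g$. Let $W_\phi$ be the weight of the phase band.

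The function $F$ maps the three bands homeomorphically onto the segments $jv$, $u+jW_g$ and $W_\phi+jv$, where $0\le v\le W_g$ and $0\le u\le W_\phi$. In these coordinates, $|w|\,d\omega$ is length. For integers $m\ge1$, we obtain the following profiles.

| $\zeta$ | High-gain band | Phase band | Roll-off band |
|---|---|---|---|
| $1$ | $1$ | $0$ | $1$ |
| $F$ | $0$ | $W_g$ | $W_\phi$ |
| $e^{\pm m\pi F/W_g}$ | $\cos\frac{m\pi v}{W_g}$ | $0$ | $e^{\pm m\pi W_\phi/W_g}\cos\frac{m\pi v}{W_g}$ |
| $\sin\frac{m\pi F}{W_\phi}$ | $0$ | $\sinh\frac{m\pi W_g}{W_\phi}\cos\frac{m\pi u}{W_\phi}$ | $0$ |

Their real span contains each nonconstant cosine on each band separately. It also contains every triple of constants with $\mathcal I=0$. Cosine polynomials are uniformly dense on each segment, and the approximation can preserve the mean. The span is therefore dense in the kernel of $\mathcal I$. $\blacksquare$

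### B. Proof of Theorem 4

*(i) implies (ii).* Take a sequence $K^m$ as in (i), and put $g_i^m=p_{ii}k_i^m$. Detuning loop $i$ with the others off shows that $g_i^m$ omits $(-\infty,-1]$. Hence $g_i^m(1)\to+\infty$.

The functions $\sqrt{(1+g_i^m)/(1+g_i^m(1))}$ have positive real part and equal $1$ at $s=1$. Along a subsequence, they converge locally uniformly in the open RHP to functions without zeros. It follows that $p_{ii}$ has no RHP zeros, that $k_i^m(1)\to+\infty$, and that $k_i^m/k_i^m(1)$ converges to a function $\hat k_i$ without zeros.

For $z_i$ in the open sector of half-angle $\delta$, use $B=\operatorname{diag}(z_i/k_i^m(1))$. By Hurwitz's theorem,
$$\det\big(I+P(s)\operatorname{diag}(\hat k_i(s)z_i)\big)\ne0\qquad(\operatorname{Re}s>0).$$
Send each $z_i$ to $0$ or $\infty$ and apply Hurwitz's theorem again. This shows that no $P_S$ has RHP zeros. Taking $s=1$ and $z>0$ shows that $P_S(1)>0$, and hence $P_S(0)>0$.

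Put $x_i(s)=\operatorname{Im}\log\hat k_i(s)$ and $\alpha_S(s)=\operatorname{Im}\log P_S(s)$, with all of them zero at $s=1$. The inequalities (3) hold at $s=1$. By (F3), equality is never reached, so they hold throughout the open RHP. In particular, $x(s)$ is bounded.

Let $s\to j\omega$ along a sequence on which $x(s)\to x$. By Hurwitz's theorem and (F3), the open sectors of half-angle $\delta$ about the $x_i$, with $0$ and $\infty$ added, contain no singular point for $P(j\omega)$. Thus (3) remains strict and $\psi(P(j\omega)\operatorname{diag}(e^{jx_i}))\le\pi-\delta$.

*(ii) implies (i).* Use $\Phi=[n]$ and margin zero at every frequency. The admissible regions are nonempty by Remark 1 and convex by Lemma 2, and their graph is open. They contain $0$ at $\omega=0,\infty$, where all principal minors are positive and all $\alpha_S$ vanish.

A partition of unity gives a continuous selection vanishing at both endpoints. By density of sine polynomials, we may replace it by $\operatorname{Im}\zeta(j\omega)$, where each $\zeta_i$ is a real polynomial in $(1-s)/(1+s)$.

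Compactness and conjugate symmetry give $\delta\in(0,\pi/2)$ such that $\det(I+Pe^\zeta B)\neq0$ on the imaginary axis for all diagonal $B$ with $\phi(B)\le\delta$. Scaling $B$ to zero and applying the argument principle excludes RHP zeros. Every positive multiple of $e^\zeta$ is therefore $\delta$-detunable. $\blacksquare$
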